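\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[left=1.25in,right=1.25in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathbb W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\textbf{How large a reference sample keeps the uniform distribution least favorable for tests of concavity?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform distribution is asymptotically least favorable for the \(L^p\) test of concavity based on \(n\) observations, whatever the value of \(p\). We determine how far this extends when the uniform scale is estimated from an independent reference sample of size \(m\to\infty\). For \(2<p<\infty\), the test is asymptotically valid at every fixed concave distribution function if and only if \(n^{p/2}=O(m)\). Its size over the whole null hypothesis has a threshold at a finite positive value of \(n^{p/2}/m\), whose asymptotic form for small significance levels we identify. For \(p=\infty\) the size tends to one however fast \(m\) grows. For \(1\le p<2\) it tends to the nominal level however slowly \(m\) grows. For \(p=2\) and \(n=O(m)\) it tends to the nominal level if that level is small enough.
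\end{abstract}

\section{Introduction}

Let \(\mathcal C\) be the set of continuous concave distribution functions \(F\) on \([0,\infty)\) with \(F(0)=0\) and \(F(1)=1\). Let \(X_1,\dots,X_n\) be independent draws from \(F\in\mathcal C\), with empirical distribution function \(\hat F_n\). Write \(\D f\) for the gap between a function \(f\) on \([0,1]\) and its least concave majorant (LCM). \citet{B2021} proved that the weak limit of \(S_{n,p}=\sqrt n\Vert\D\hat F_n\Vert_p\) is stochastically largest when \(F\) is uniform, for every \(p\in[1,\infty)\). The case \(p=\infty\) is due to \citet{KL2008}. We ask what remains of this when the uniform distribution is seen only through an independent reference sample \(Y_1,\dots,Y_m\). The statistic is then
\begin{equation}
S_{m,n,p}=\sqrt N\,\Vert\D\hat R\Vert_p,\qquad \hat R=\hat F_n\circ\hat Q_m,\qquad N=\frac{mn}{m+n},
\end{equation}
where \(\hat Q_m(u)=Y_{(\lceil mu\rceil)}\) and \(Y_{(0)}=0\). The function \(\hat R\) is the empirical ordinal dominance curve (ODC). It depends only on ranks, so taking the \(Y_j\) uniform on \([0,1]\) is a normalization. We show that, for \(2<p<\infty\), least favorability survives precisely when \(m\) is at least of order \(n^{p/2}\).

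Tests based on \(S_{m,n,p}\) were introduced by \citet{CT2005} as tests of a decreasing density ratio. \citet{BM2015} found the weak limit at a fixed, sufficiently regular ODC when \(m\) and \(n\) are of the same order. They showed that the uniform case gives the largest limit if \(p\le2\), and that the limits can be made arbitrarily large if \(p>2\). \citet{BS2019} developed bootstrap critical values. \citet{B2021} observed that the one-sample limit is formally the two-sample limit with \(m/(m+n)\) set to one. This suggests that \(m/n\to\infty\) should restore least favorability for all \(p\). It does not. For example, if \(p=4\), \(m=\lceil n^{3/2}\rceil\) and \(F(x)=x^{1/13}\), then \(S_{m,n,p}\) diverges in probability, although \(S_{n,p}\) tends to zero.

Like those of \citet{BM2015}, our examples are steep near zero. The difference is that they place their mass on the scale \(1/m\), where the reference sample is a Poisson process and the Gaussian approximation fails. There the gap \(\D\hat R\) can be of order one on an interval of length \(1/m\), and so contributes \(\sqrt N\,m^{-1/p}\) to the statistic. Boundary effects of a related kind are known for the Grenander estimator \citep{WS1993,KL2005}. Most of our work goes into showing that nothing worse can happen along any sequence of concave distribution functions. This gives results on the size of the test over the whole null hypothesis, which as far as we know are new even for \(p=1\) and \(m=n\).

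The question arises when concavity tests are applied to p-values, as in \citet{EKW2022}, if the p-values are computed from one shared set of \(m\) simulated null draws. Off the grid \(\{i/m\}\), the empirical distribution function of such p-values is \(\hat R\). Our results say how many draws are needed.

We use the following notation. For a bounded function \(f\) on an interval \(I\), let \(\M_If\) be its LCM over \(I\) and put \(\D_If=\M_If-f\). The subscript is dropped when \(I=[0,1]\). We write \(\Vert\cdot\Vert_{p,\delta}\) for the norm of \(L^p[0,\delta]\), \(\iota\) for the identity on \([0,1]\), and \(\preceq\) for first-order stochastic dominance of the left side by the right. We put \(U_a(x)=\min(x/a,1)\) and \(V=\Vert\D\W\Vert_p^p\), where \(\W\) is a Wiener process. The relative entropy of a law \(P\) on \([0,1]\) with respect to the uniform law is \(\KL(P)\), and its quantile function is \(q_P\). Throughout, \(m=m_n\to\infty\) as \(n\to\infty\).

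\section{Results}

We begin with a fixed distribution function, as in \citet{B2021}.

\begin{Theorem}\label{fixed}
Let \(p\in(2,\infty)\).
\begin{enumerate}
\item[(i)] If \(n^{p/2}/m\) is bounded, then for every \(F\in\mathcal C\) the statistics \(S_{m,n,p}\) and \(S_{n,p}\) have the same weak limit. In particular the uniform distribution is least favorable.
\item[(ii)] If \(n^{p/2}/m\) is unbounded, then there is an \(F\in\mathcal C\), strictly concave and infinitely differentiable on \((0,1)\), under which \(S_{m,n,p}\to\infty\) in probability along a subsequence.
\end{enumerate}
For \(p=\infty\), the conclusion of (ii) holds for every sequence \(m_n\to\infty\).
\end{Theorem}

We next let \(F\) vary with \(n\). Fix \(\alpha\in(0,1)\), let \(c_\alpha\) be the \((1-\alpha)\)-quantile of \(\Vert\D\W\Vert_p\), and put
\begin{equation}
\size_n=\sup_{F\in\mathcal C}\Pr\nolimits_F(S_{m,n,p}>c_\alpha),\qquad \theta_n=\frac{N^{p/2}}{m}\quad(p<\infty).
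\end{equation}
For \(p=2\) we have \(\theta_n=n/(m+n)\). For \(p>2\), the sequences \(\theta_n\) and \(n^{p/2}/m\) have the same limits in \([0,\infty]\) along the same subsequences, because boundedness of either forces \(N/n\to1\). The contribution of the boundary is described by the following random variables.

\begin{Definition}
Let \(\mathcal H\) be the set of continuous concave distribution functions \(H\) on \([0,\infty)\) with \(H(0)=0\) and bounded support. Let \(0=\Gamma_0<\Gamma_1<\cdots\) be the arrival times of a unit rate Poisson process independent of \(V\), and put \(\Gamma(t)=\Gamma_{\lceil t\rceil}\). For \(p\in[2,\infty)\), \(H\in\mathcal H\) and \(\theta\ge0\), define
\begin{align}
Z_H&=\int_0^\infty\big(\D_{[0,\infty)}(H\circ\Gamma)(t)\big)^p\dd t,\\
\Psi(\theta)&=\sup_{w\in[0,1],\,H\in\mathcal H}\Pr\big(\theta w^pZ_H+(1-w)^{p/2}V>c_\alpha^p\big).
\end{align}
\end{Definition}

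The function \(\Psi\) is nondecreasing, and \(\Psi(0)=\alpha\).

\begin{Proposition}\label{formula}
Let \(p\in[2,\infty)\) and \(\theta_n\to\theta<\infty\). Then \(\limsup_n\size_n\le\Psi(\theta+)\). If \(p>2\), then also \(\liminf_n\size_n\ge\Psi(\theta)\).
\end{Proposition}

For \(p>2\), the asymptotic size is therefore \(\Psi(\theta)\) for all but at most countably many \(\theta\). It is approached by the distribution functions \(wH(mx)+(1-w)x\), which mix the uniform distribution with a spike of width of order \(1/m\).

Define \(\theta^\ast_{p,\alpha}=\sup\{\theta:\Psi(\theta)=\alpha\}\). Its behavior at small levels involves the best constants in a Sobolev inequality and in a transportation inequality:
\begin{equation}
\sigma_p=\sup\big\{\Vert f\Vert_p:f(0)=f(1)=0,\ \Vert f'\Vert_2\le1\big\},\qquad
\kappa_p=\inf_P\frac{\KL(P)}{\Vert q_P-\iota\Vert_p^p}.
\end{equation}
Here \(f\) is absolutely continuous and \(P\) ranges over the nonuniform laws on \([0,1]\). By Pinsker's inequality, \(\kappa_p\ge2\) for \(p\ge2\).

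\begin{Proposition}\label{threshold}
Let \(p\in[2,\infty)\). Then \(0<\theta^\ast_{p,\alpha}<\infty\) for every \(\alpha\in(0,1)\), and
\begin{equation}\label{small}
\theta^\ast_{p,\alpha}\sim\kappa_p\,(2\sigma_p^2)^{p/2}\big(\log(1/\alpha)\big)^{p/2-1}\qquad\text{as }\alpha\downarrow0.
\end{equation}
For \(p=2\) the right side equals one.
\end{Proposition}

We can now state the main result.

\begin{Theorem}\label{main}
Fix \(\alpha\in(0,1)\).
\begin{enumerate}
\item[(i)] If \(p\in[1,2)\), then \(\size_n\to\alpha\).
\item[(ii)] If \(p=2\) and \(\limsup_nn/(m+n)<\theta^\ast_{2,\alpha}\), then \(\size_n\to\alpha\). For each \(C<\infty\) there is an \(\alpha_0>0\) such that this condition holds whenever \(n\le Cm\) and \(\alpha\le\alpha_0\).
\item[(iii)] Let \(p\in(2,\infty)\) and \(n^{p/2}/m\to\theta\in[0,\infty]\). If \(\theta<\theta^\ast_{p,\alpha}\), then \(\size_n\to\alpha\). If \(\theta>\theta^\ast_{p,\alpha}\), then \(\liminf_n\size_n>\alpha\). If \(\theta=\infty\), then \(\size_n\to1\).
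\item[(iv)] If \(p=\infty\), then \(\size_n\to1\).
\end{enumerate}
\end{Theorem}

If \(m\) is of order \(n^r\) with \(r\ge1\), then the size tends to \(\alpha\) for \(p<2r\) and to one for \(p>2r\). The critical exponent \(2\) of \citet{BM2015} corresponds to \(r=1\), and the absence of a finite critical exponent in \citet{B2021} corresponds to \(r=\infty\). The failure is not caused by \(\hat R\) being a step function. We check after the proof that the size still tends to one, in the cases stated, if \(\hat R\) is interpolated linearly.

Two cases are left open. We do not decide part (iii) at \(\theta=\theta^\ast_{p,\alpha}\). Nor do we know whether the restriction in part (ii) is needed, and we give no numerical value for \(\alpha_0\).

\section{Proofs}

We use some elementary properties of \(\D_I\) without comment. It is positively homogeneous, vanishes on concave functions, and ignores the addition of affine functions. It satisfies \(\Vert\D_If-\D_Ig\Vert_\infty\le2\Vert f-g\Vert_\infty\), and \(\D_Jf\le\D_If\) on any subinterval \(J\). It is subadditive over sums and mixtures, since a mixture of concave majorants is a concave majorant. We also use Khinchin's representation: if \(H\in\mathcal H\) and \(H(b)=1\), then \(H=\int U_a\,\nu(\mathrm da)\) for a probability measure \(\nu\) on \((0,b]\).

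Let \(\hat G_m\) be the empirical distribution function of the \(Y_j\), and put \(\mathbb G_m=\sqrt m(\hat G_m-\iota)\). When the \(X_i\) are drawn from \(F_n\in\mathcal C\), let \(\mathbb A_n\) be the uniform empirical process of the \(F_n(X_i)\). Then
\begin{equation}\label{decomp}
\hat R=F_n\circ\hat Q_m+n^{-1/2}\mathbb A_n\circ F_n\circ\hat Q_m.
\end{equation}
The pair \((\mathbb A_n,\mathbb G_m)\) converges weakly to a pair \((\mathbb B_1,\mathbb B_2)\) of independent Brownian bridges. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, the Kolmogorov distance \(D_k\) between the uniform law and the empirical law of \(k\) uniform draws satisfies \(\Pr(D_k>x)\le2e^{-2kx^2}\) \citep{M1990}. In the lemmas \(p\) is finite, and \(C\) denotes a constant.

\begin{Lemma}\label{edge}
Let \(F=\int U_a\,\nu(\mathrm da)\), where \(\nu\) is a measure on \((0,1]\) of mass at most one. For \(\delta\in(0,1]\),
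\[
\mathrm E\sqrt N\Vert\D(F\circ\hat Q_m)\Vert_{p,\delta}\le
\begin{cases}
C\delta^{1/p-1/2}&\text{if }p<2,\\
C\theta_n^{1/p}\int(1\wedge\delta/a)^{1/p}\,\nu(\mathrm da)&\text{if }p\ge2,
\end{cases}
\]
where \(C\) is universal.
\end{Lemma}

\begin{proof}
By subadditivity we may take \(F=U_a\). Let \(K=m\hat G_m(a)\). The gap vanishes if \(K=0\). Given \(K=k\ge1\), the function \(U_a\circ\hat Q_m\) equals its maximum on \((k/m,1]\), so the gap vanishes there. Its uniform distance from the concave function \(U_{k/m}\) is distributed as \(D_k\). Hence
\[
\mathrm E\Vert\D(U_a\circ\hat Q_m)\Vert_{p,\delta}\le C\,\mathrm E\big[(\delta\wedge K/m)^{1/p}K^{-1/2};K\ge1\big]\le C'(\delta\wedge a)^{1/p}(1\vee ma)^{-1/2}.
\]
For \(ma\le1\) the last step is Jensen's inequality. For \(ma>1\) it follows from \((\delta\wedge K/m)^{1/p}\le(\delta\wedge a)^{1/p}(1+K/(ma))\), together with \(\mathrm EK=ma\) and \(\mathrm E(K+1)^{-1}\le1/(ma)\). If \(p<2\), now use \(N\le m\) and \((\delta\wedge a)^{1/p}a^{-1/2}\le\delta^{1/p-1/2}\). If \(p\ge2\), use \((1\vee ma)^{-1/2}\le(ma)^{-1/p}\).
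\end{proof}

The next two lemmas share a setting. Suppose that \(N/m\to\mu\in[0,1]\), so that \(N/n\to1-\mu\), and that \(F_n\in\mathcal C\) converges pointwise on \((0,1]\) to \(F\). Put \(F(0)=w=F(0+)\), so that \(F\) is continuous and concave on \([0,1]\). Let \((a_k,b_k)\) be the maximal open subintervals of \((0,1)\) on which \(F\) is affine. Put \(d_k=b_k-a_k\), \(h_k=F(b_k)-F(a_k)\), and
\[
\xi_s=\sqrt{1-\mu}\,\mathbb B_1\circ F-s\sqrt\mu\,\mathbb B_2,\qquad
\Lambda=\sum_k\int_{a_k}^{b_k}\big(\D_{[a_k,b_k]}\xi_{h_k/d_k}(u)\big)^p\dd u.
\]
For a fixed regular ODC this is the limit found by \citet{BM2015}, by differentiating the LCM operator; see also \citet{BF2017}. As \(F_n\) varies here, we argue with supporting lines instead.

\begin{Lemma}\label{bulk}
On any sample path along which \((\mathbb A_n,\mathbb G_m)\) converges uniformly to a continuous pair \((\mathbb B_1,\mathbb B_2)\), and for every \(\delta\in(0,1)\),
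\[
I_{n,\delta}:=N^{p/2}\int_\delta^1(\D\hat R(u))^p\dd u\quad\text{satisfies}\quad\limsup_nI_{n,\delta}\le\Lambda.
\]
If \(F_n=F\) for all \(n\), then also \(\liminf_nS_{m,n,p}^p\ge\Lambda\).
\end{Lemma}

\begin{proof}
Fix \(u\in(0,1)\). Put \(x_n=\hat Q_m(u)\), let \(s_n\le1/x_n\) be the right derivative of \(F_n\) at \(x_n\), and define
\begin{align*}
\Delta_n(x)&=F_n(x_n)+s_n(x-x_n)-F_n(x)\ge0,\\
\chi_n(x)&=\sqrt{N/n}\,\mathbb A_n(F_n(x))-s_n\sqrt{N/m}\,\mathbb G_m(x).
\end{align*}
For any slope \(\beta\) we have \(\D\hat R(u)\le\sup_v\{\hat R(v)-\hat R(u)-\beta(v-u)\}\). Take \(\beta=s_n+t/\sqrt N\) with \(t\) real, and write \(x=\hat Q_m(v)\). Since \(0\le\hat G_m(x)-v\le1/m\), we get
\begin{multline}\label{support}
\sqrt N\D\hat R(u)\le\sup_{x\in[0,1]}\Big\{\chi_n(x)-\chi_n(x_n)-t\big(\hat G_m(x)-\hat G_m(x_n)\big)-\sqrt N\Delta_n(x)\Big\}\\+\frac{\sqrt Ns_n+|t|}{m}.
\end{multline}
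With \(t=0\), this bounds \(\sqrt N\D\hat R\) uniformly on \([\delta,1]\) for all large \(n\).

Now suppose that \(F\) is differentiable at \(u\) and that \(u\) is none of the \(a_k,b_k\). This excludes only countably many points. By concavity \(s_n\to s=F'(u)\). The set \(J\) on which \(F\) meets its tangent at \(u\) is \([a_k,b_k]\) if \(u\in(a_k,b_k)\), and is \(\{u\}\) if there is no such \(k\).

Let \(y_n\) attain the supremum in \eqref{support} to within \(1/n\), and consider any subsequence along which \(y_n\to y\) and \(F_n(y_n)\to z\). The supremum is nonnegative and its first three terms are bounded, so \(\Delta_n(y_n)\to0\). Thus \(z=F(u)+s(y-u)\ge F(y)\). Monotonicity of the \(F_n\) and continuity of \(F\) give \(z\le F(y)\), even when \(y=0\). Hence \(z=F(y)\), \(y\in J\), and \(\chi_n(y_n)\to\xi_s(y)\). It follows that
\[
\limsup_n\sqrt N\D\hat R(u)\le\max_{y\in J}\{\xi_s(y)-\xi_s(u)-t(y-u)\}.
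\]
The infimum of the right side over \(t\) is \(\D_J\xi_s(u)\). The reverse Fatou lemma gives the first claim.

If \(F_n=F\) and \(J\subset(a_k,b_k)\) is a compact interval, then \eqref{decomp} shows that \(\sqrt N(\hat R-F)\to\xi_{h_k/d_k}\) uniformly on \(J\). So \(\liminf_n\sqrt N\D\hat R\ge\D_J\xi_{h_k/d_k}\) on \(J\). Let \(J\) increase to \((a_k,b_k)\) and apply Fatou's lemma.
\end{proof}

The next proof is the interval packing argument of \citet{B2021}, keeping track of the mass \(w\) lost at zero. For \(p\le2\) and \(w=0\), compare Theorem 4.1 of \citet{BM2015}.

\begin{Lemma}\label{pack}
With \(V_k\) independent copies of \(V\), we have
\begin{equation}\label{law}
\Lambda\overset{\mathrm d}{=}\sum_kd_k\big((1-\mu)h_k+\mu h_k^2/d_k\big)^{p/2}V_k.
\end{equation}
If \(\mu=0\) or \(p\le2\), then \(\Lambda\preceq(1-w)^{p/2}V\).
\end{Lemma}

\begin{proof}
Replacing the bridges by Wiener processes changes \(\xi_{h_k/d_k}\) on \([a_k,b_k]\) only by an affine function. Independence of increments and Brownian scaling then give \eqref{law}.

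Write the \(k\)th coefficient in \eqref{law} as \(l_k^{(p+2)/2}\). If \(\mu=0\), then \(l_k=d_k^{2/(p+2)}h_k^{p/(p+2)}\). If \(p\le2\), then
\[
l_k=d_k^{(2-p)/(p+2)}\,h_k^{p/(p+2)}\,\big((1-\mu)d_k+\mu h_k\big)^{p/(p+2)}.
\]
Since \(\sum d_k\le1\) and \(\sum h_k\le1-w\), H\"older's inequality gives \(\sum l_k\le l:=(1-w)^{p/(p+2)}\) in both cases. Choose nonoverlapping intervals \(J_k\subset[0,l]\) of lengths \(l_k\). Then \(\Lambda\) has the law of \(\sum_k\int_{J_k}(\D_{J_k}\W)^p\). This is at most \(\int_0^l(\D_{[0,l]}\W)^p\), which has the law of \((1-w)^{p/2}V\).
\end{proof}

\begin{Lemma}\label{poisson}
Let \(0<\varepsilon_n\to0\). For each \(n\), the reference sample can be coupled with \(\Gamma\), and with a uniform empirical process \(\mathbb G_m'\) independent of \(\Gamma\), so that the following hold. With probability tending to one, the points \(mY_j\) in \((0,m\varepsilon_n]\) are exactly the points \(\Gamma_i\) in that interval. Moreover \(\Vert\mathbb G_m-\mathbb G'_m\Vert_\infty\to0\) in probability.
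\end{Lemma}

\begin{proof}
The laws \(\mathrm{Bin}(m,\varepsilon_n)\) and \(\mathrm{Poi}(m\varepsilon_n)\) are within \(\varepsilon_n\) in total variation \citep{BH1984}. Couple a binomial variable \(K\) maximally to the number of Poisson points in \((0,m\varepsilon_n]\). If the two agree, use these points, divided by \(m\), as the reference points in \((0,\varepsilon_n]\). Otherwise draw \(K\) new uniform points there. Take the other reference points to be \(\varepsilon_n+(1-\varepsilon_n)Y_j'\), \(j\le m-K\), where \(Y_1',\dots,Y_m'\) is an independent uniform sample with empirical process \(\mathbb G_m'\). For \(x=\varepsilon_n+(1-\varepsilon_n)y\) with \(y\in[0,1]\),
\[
\sqrt m\big(\mathbb G_m(x)-\mathbb G'_m(y)\big)=(K-m\varepsilon_n)(1-y)-\sum_{j>m-K}\big(1\{Y_j'\le y\}-y\big).
\]
This is \(O_P(\sqrt{m\varepsilon_n})\) uniformly in \(y\). Asymptotic equicontinuity of \(\mathbb G_m\) and \(\mathbb G'_m\) completes the proof.
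\end{proof}

Transportation inequalities are known to govern large deviations of empirical measures; see \citet{GL2007}. We need a form of this principle that is uniform over \(\mathcal H\).

\begin{Lemma}\label{tailZ}
Let \(p\ge2\). For each \(s\in(0,\kappa_p)\) there is a constant \(C_s\) such that \(\Pr(Z_H>x)\le C_se^{-sx}\) for all \(x\ge0\) and \(H\in\mathcal H\). Conversely,
\[
\liminf_{x\to\infty}x^{-1}\log\sup_{H\in\mathcal H}\Pr(Z_H>x)\ge-\kappa_p.
\]
\end{Lemma}

\begin{proof}
In this proof quantile functions are left continuous on \((0,1)\) and take the values \(0\) and \(1\) at the endpoints. Let \(q_k\) be the empirical quantile function of \(k\) uniform draws. Put \(\zeta_k=k\Vert\D q_k\Vert_p^p\) and \(\zeta_0=0\). Given that \((0,a]\) contains \(k\) Poisson points, \(Z_{U_a}\) is distributed as \(\zeta_k\). By subadditivity and Jensen's inequality, \(\mathrm Ee^{sZ_H}\le\sup_k\mathrm Ee^{s\zeta_k}\). For the first claim it therefore suffices to prove that \(\sup_k\Pr(\zeta_k>x)=O(e^{-sx})\) for every \(s<\kappa_p\).

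Divide \([0,1]\) into \(M\) equal cells. Let \(P\) be the histogram of the \(k\) draws, and put \(q=q_P\). We claim that
\begin{equation}\label{transport}
\kappa_p\Vert\D q\Vert_p^p\le\KL(P).
\end{equation}
Suppose first that no cell is empty, so that \(q\) is continuous and piecewise linear. Let \(0=u_0<u_1<\cdots<u_r=1\) be the vertices of \(\M q\). Let \(P_i\) be \(P\) conditioned on \([q(u_{i-1}),q(u_i)]\) and rescaled to \([0,1]\). Then
\begin{align*}
\kappa_p\int_{u_{i-1}}^{u_i}(\D q)^p&=\kappa_p(u_i-u_{i-1})\big(q(u_i)-q(u_{i-1})\big)^p\Vert q_{P_i}-\iota\Vert_p^p\\&\le(u_i-u_{i-1})\KL(P_i).
\end{align*}
The right sides sum to at most \(\KL(P)\), by the chain rule for relative entropy. If some cell is empty, mix \(P\) with a vanishing proportion of the uniform law. The quantile functions converge to \(q\) off a finite subset of \((0,1)\), and the lower limit of their LCMs is a concave majorant of \(q\). Fatou's lemma then gives \eqref{transport}.

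Next let \(e_k=\Vert q_k-q\Vert_\infty\). It is at most \(1/M\) times the largest Kolmogorov distance from uniformity of the rescaled draws within a nonempty cell. In particular \(ke_k^2>x\) is impossible unless \(k>M^2x\). A given cell has fewer than \(k/(2M)\) draws with probability at most \(e^{-k/(8M)}\), by Chernoff's bound. Applying the DKW inequality within the other cells, we obtain
\begin{equation}\label{cells}
\Pr(ke_k^2>x)\le M\big(e^{-Mx/8}+2e^{-Mx}\big)\le3Me^{-Mx/8}.
\end{equation}
Theorem I.3 of \citet{A2020} states that the relative entropy of multinomial frequencies satisfies
\begin{equation}\label{agrawal}
\mathrm E\exp\big(\lambda k\KL(P)\big)\le(1-\lambda)^{-(M-1)},\qquad0\le\lambda<1.
\end{equation}
Since \(e_k\le1\) and \(p\ge2\), \eqref{transport} gives \(\zeta_k^{1/p}\le(k\KL(P)/\kappa_p)^{1/p}+2(ke_k^2)^{1/p}\). Thus, for \(\eta\in(0,1)\),
\[
\Pr(\zeta_k>x)\le\Pr\big(k\KL(P)>\kappa_p(1-\eta)^px\big)+\Pr\big(ke_k^2>(\eta/2)^px\big).
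\]
Choose \(\eta\) with \(\kappa_p(1-\eta)^p>s\), and then \(M\) with \(M(\eta/2)^p\ge8s\). By \eqref{cells} and \eqref{agrawal}, both terms are \(O(e^{-sx})\) uniformly in \(k\).

For the converse, let \(P\) now be any nonuniform law with \(\KL(P)<\infty\), and let \(G\) be its distribution function. Then
\[
\Vert q_P-\iota\Vert_p^p=\int|G-\iota|^p\dd G=\Vert G-\iota\Vert_p^p.
\]
Reflecting the density of \(P\) within each component of \(\{G<\iota\}\) changes neither this quantity nor \(\KL(P)\). We may thus assume that \(q_P\le\iota\). Since \(\M q_k\ge\iota\), we have \(\zeta_k/k\ge\Vert(\iota-q_k)_+\Vert_p^p\), and the right side is a weakly continuous function of the empirical law. For \(0<v<\Vert q_P-\iota\Vert_p^p\), Sanov's theorem \citep{DZ1998} gives \(\liminf_kk^{-1}\log\Pr(\zeta_k>kv)\ge-\KL(P)\). Take \(k=\lceil x/v\rceil\) and \(H=U_k\). The interval \((0,k]\) contains exactly \(k\) Poisson points with probability of order \(k^{-1/2}\). So the lower limit in the lemma is at least \(-\KL(P)/v\), and we optimize over \(v\) and \(P\).
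\end{proof}

\begin{Lemma}\label{tailV}
The law of \(V\) is continuous, and \(c_\alpha^2\sim2\sigma_p^2\log(1/\alpha)\) as \(\alpha\downarrow0\). For each \(t>0\) there are \(L_t<\infty\) and \(\ell_t>0\) such that, for all \(x\ge0\),
\[
\Pr(t-x<V\le t)\le L_tx,\qquad\Pr(t<V\le t+x)\ge\ell_t(x\wedge1).
\]
They can be chosen so that \(L_t=O(1)\) and \(\log\ell_t\sim-t^{2/p}/(2\sigma_p^2)\) as \(t\to\infty\).
\end{Lemma}

\begin{proof}
The functional \(f\mapsto\Vert\D f\Vert_p\) is continuous, convex and positively homogeneous on \(C[0,1]\). Schilder's theorem \citep{DZ1998} gives
\[
\log\Pr(\Vert\D\W\Vert_p>c)\sim-\frac{c^2}{2\sigma^2},\qquad\sigma=\sup\{\Vert\D f\Vert_p:\Vert f'\Vert_2\le1\}.
\]
The derivative of \(\M f\) is obtained by averaging \(f'\) over each component of \(\{\D f>0\}\). Hence \(\Vert f'\Vert_2^2=\Vert(\M f)'\Vert_2^2+\Vert(\D f)'\Vert_2^2\). As \(\D f\) vanishes at \(0\) and \(1\), we get \(\sigma\le\sigma_p\). If \(f\) vanishes at \(0\) and \(1\), then \(\D(-\M|f|)=\M|f|\ge|f|\), and so \(\sigma\ge\sigma_p\).

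Let \(\Phi\) and \(\varphi\) be the standard normal distribution function and density. The function \(g(c)=\Phi^{-1}(\Pr(\Vert\D\W\Vert_p\le c))\) is finite for \(c>0\). It is concave by the inequality of \citet{E1983}, according to which \(\Phi^{-1}\) of Gaussian measure is concave under Minkowski combinations of convex sets. Since \(g(c)/c\to1/\sigma_p\), its right derivative is nonincreasing and at least \(1/\sigma_p\). Also \(V>0\) almost surely. Thus \(V\) has density \(p^{-1}x^{1/p-1}\varphi(g(x^{1/p}))g'(x^{1/p})\). Let \(\ell_t\) be its infimum on \([t,t+1]\), and let \(L_t\) be the larger of \(2/t\) and its supremum on \([t/2,\infty)\). These have the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
(i) Here \(\theta_n\) is bounded and \(\mu=0\). By \eqref{decomp} and Lemma \ref{edge},
\[
\mathrm E\sqrt N\Vert\D\hat R\Vert_{p,\delta}\le C\theta_n^{1/p}\int(1\wedge\delta/a)^{1/p}\,\nu(\mathrm da)+2\delta^{1/p}\,\mathrm E\Vert\mathbb A_n\Vert_\infty,
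\]
where \(\nu\) is the mixing measure of \(F\). This tends to zero as \(\delta\downarrow0\), uniformly in \(n\). Applying Lemma \ref{bulk} to an almost surely convergent representation of \((\mathbb A_n,\mathbb G_m)\), we find that \(S_{m,n,p}^p\) converges in law to \(\Lambda\). By \eqref{law}, \(\Lambda\) has the law of \(\sum_kd_kh_k^{p/2}V_k\). This is the weak limit of \(S_{n,p}^p\), by Proposition 1 of \citet{B2021}. By Lemma \ref{pack} it is dominated by \(V\), which is the limit under uniformity.

(ii) Let \(p\in(2,\infty]\) and put \(\gamma_n=\sqrt N\,m^{-1/p}\). This sequence is unbounded in both cases under consideration. The function \(\hat R\) is constant on \((0,1/m]\) and then jumps by \(\hat\pi=\hat F_n(Y_{(2)})-\hat F_n(Y_{(1)})\). By concavity of the LCM, \(\D\hat R(u)\ge mu\hat\pi\) on \((0,1/m]\). Since \((p+1)^{1/p}\le2\) and \(\gamma_n\le\sqrt n\), it follows that
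\begin{equation}\label{jump}
S_{m,n,p}\ge\tfrac12\gamma_n\hat\pi\ge\tfrac12\gamma_n\big(F(Y_{(2)})-F(Y_{(1)})\big)-\Vert\mathbb A_n\Vert_\infty.
\end{equation}
Let \(E_m(x)=(1-e^{-mx})/(1-e^{-m})\) for \(x\in[0,1]\). Since \((mY_{(1)},mY_{(2)})\) converges in law to \((\Gamma_1,\Gamma_2)\),
\begin{equation}\label{spike}
E_m(Y_{(2)})-E_m(Y_{(1)})\to_{\mathrm d}e^{-\Gamma_1}-e^{-\Gamma_2}>0.
\end{equation}
Choose \(n_1<n_2<\cdots\) with \(\gamma_{n_j}\ge4^j\), and put \(F=\sum_{j\ge1}2^{-j}E_{m_{n_j}}\). This function belongs to \(\mathcal C\) and is strictly concave on \((0,1)\). It is smooth there, because each derivative of \(E_m\) is bounded on compact subsets of \((0,1)\) uniformly in \(m\). At \(n=n_j\), the first term on the right of \eqref{jump} is at least \(2^{j-1}\) times the left side of \eqref{spike}, and so it diverges in probability.
\end{proof}

The example in the introduction also follows from \eqref{jump}. There \(\gamma_n\) is of order \(n^{1/8}\), while \(F(Y_{(2)})-F(Y_{(1)})\) is of exact order \(m^{-1/13}\), that is \(n^{-3/26}\), in probability.

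\begin{proof}[Proof of Proposition \ref{formula}]
Put \(t=c_\alpha^p\). Note that \(N/m\) tends to \(\mu=0\) if \(p>2\), and to \(\mu=\theta\) if \(p=2\).

For the upper bound, take any sequence \(F_n\in\mathcal C\), with mixing measures \(\nu_n\). We may pass to subsequences, and so assume that \(\nu_n\to\nu\) weakly on \([0,1]\). Then \(F_n\) converges on \((0,1]\) to a function \(F\) with \(F(0+)=w=\nu(\{0\})\). Choose \(\varepsilon_n\downarrow0\) so slowly that \(w_n=\nu_n((0,\varepsilon_n])\to w\). Splitting \(\nu_n\) at \(\varepsilon_n\) gives
\[
F_n(x)=w_nH_n(mx)+\tilde F_n(x),
\]
where \(H_n\in\mathcal H\) and \(H_n(m\varepsilon_n)=1\). The mixing measure of \(\tilde F_n\) converges weakly to the restriction of \(\nu\) to \((0,1]\). Define
\[
T_n=N^{p/2}w_n^p\Vert\D(H_n(m\hat Q_m))\Vert_p^p,\qquad
r_{n,\delta}=\sqrt N\Vert\D(\tilde F_n\circ\hat Q_m)\Vert_{p,\delta}+2\delta^{1/p}\Vert\mathbb A_n\Vert_\infty.
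\]
By \eqref{decomp}, subadditivity and Lemma \ref{edge},
\begin{equation}\label{split}
S_{m,n,p}^p\le\big(T_n^{1/p}+r_{n,\delta}\big)^p+I_{n,\delta},\qquad\lim_{\delta\downarrow0}\limsup_n\mathrm Er_{n,\delta}=0.
\end{equation}

Use the coupling of Lemma \ref{poisson}. With probability tending to one, we have \(H_n(m\hat Q_m(u))=H_n(\Gamma(mu))\) for all \(u\in[0,1]\), and this function equals one near \(u=1\). Its LCM over \([0,1]\) then agrees with its LCM over the half-line, so \(T_n=\theta_nw_n^pZ_{H_n}\). The \(Z_{H_n}\) are tight by Lemma \ref{tailZ}. Along a further subsequence, \(\theta w^pZ_{H_n}\) therefore converges in law to some \(T\), and \((T_n,\mathbb A_n,\mathbb G_m)\) converges weakly to a triple \((T,\mathbb B_1,\mathbb B_2)\) with independent components.

Fix \(\rho>1\). Applying Lemma \ref{bulk} to an almost surely convergent representation of this triple, and using \eqref{split}, gives the first inequality below. The second follows from Lemma \ref{pack}, with \(V\) independent of \(T\), and the third from the portmanteau theorem:
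\begin{align*}
\limsup_n\Pr(S_{m,n,p}^p>t)&\le\Pr(T+\Lambda>t/\rho)\\
&\le\Pr\big(T+(1-w)^{p/2}V>t/\rho\big)\\
&\le\liminf_n\Pr\big(\rho\theta w^pZ_{H_n}+(1-w)^{p/2}\rho V>t\big)\\
&\le\Psi(\rho\theta)+\sup_x|\Pr(\rho V>x)-\Pr(V>x)|.
\end{align*}
The law of \(V\) is continuous, so letting \(\rho\downarrow1\) proves the upper bound.

For the lower bound let \(p>2\). Fix \(w\in[0,1]\) and \(H\in\mathcal H\), and choose \(b\) with \(H(b)=1\). For \(m>b\), take \(F_n(x)=wH(mx)+(1-w)x\) on \([0,1]\). Use Lemma \ref{poisson} with \(\varepsilon_n=b/m\). Put \(K=m\hat G_m(b/m)=O_P(1)\) and \(J_n=[0,(K+1)/m]\). Uniformly on \(J_n\) we have \(\hat R(u)=wH(\Gamma(mu))+o_P(1)\). Hence
\[
N^{p/2}\int_{J_n}(\D_{J_n}\hat R)^p=\theta w^pZ_H+o_P(1).
\]
Since \(N/m\to0\), we also have, uniformly on \([\delta,1]\),
\[
\sqrt N\big(\hat R(u)-w-(1-w)u\big)=\mathbb A_n\big(w+(1-w)u\big)+o_P(1).
\]
Thus \(N^{p/2}\int_\delta^1(\D_{[\delta,1]}\hat R)^p\) converges in law to \((1-\delta)^{1+p/2}(1-w)^{p/2}V\), and is asymptotically independent of \(Z_H\). With probability tending to one \(J_n\) and \([\delta,1]\) are disjoint, and then \(S_{m,n,p}^p\) is at least the sum of the two terms. Therefore
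\[
\liminf_n\size_n\ge\Pr\big(\theta w^pZ_H+(1-\delta)^{1+p/2}(1-w)^{p/2}V>t\big).
\]
Let \(\delta\downarrow0\), and take the supremum over \(w\) and \(H\).
\end{proof}

\begin{proof}[Proof of Proposition \ref{threshold}]
We have \(\Pr(Z_{U_a}>0)=1-e^{-a}\). Taking \(w=1\) and \(a\) large shows that \(\Psi(\theta)\to1\) as \(\theta\to\infty\). Thus \(\theta^\ast_{p,\alpha}<\infty\).

Put \(t=c_\alpha^p\) and \(Z=\theta Z_H\). Since \(p\ge2\), we have \(w^pZ+(1-w)^{p/2}V\le wZ+(1-w)V\). For \(w<1\), the right side exceeds \(t\) exactly when \(V>t+\tau(t-Z)\), where \(\tau=w/(1-w)\). Conditioning on \(Z\) and using Lemma \ref{tailV}, we get
\begin{align*}
\Pr\big(wZ+(1-w)V>t\big)-\alpha
&\le\mathrm E\big[1\wedge L_t\tau(Z-t)_+\big]-\ell_t(1\wedge\tau t/2)\Pr(Z\le t/2)\\
&\le(1\wedge\tau)B,
\end{align*}
where
\[
B=\Pr(Z>t)+L_t\mathrm E(Z-t)_+-\ell_t(1\wedge t/2)\Pr(Z\le t/2).
\]
If \(B\le0\), then also \(\Pr(Z>t)\le\ell_t\le\alpha\), which covers \(w=1\). So \(\Psi(\theta)=\alpha\) whenever \(B\le0\) for all \(H\). By Lemma \ref{tailZ}, for \(0<s<\kappa_p\) and all \(H\),
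\begin{equation}\label{B}
B\le C_s(1+L_t\theta/s)e^{-st/\theta}-\ell_t(1\wedge t/2)\big(1-C_se^{-st/(2\theta)}\big).
\end{equation}
This is negative for small \(\theta>0\). Thus \(\theta^\ast_{p,\alpha}>0\).

Now put \(\theta=\rho c_\alpha^{p-2}\) with \(\rho>0\) fixed, and let \(\alpha\downarrow0\). The two terms on the right of \eqref{B} have logarithms asymptotic to \(-sc_\alpha^2/\rho\) and \(-c_\alpha^2/(2\sigma_p^2)\). If \(\rho<2\sigma_p^2\kappa_p\), we can choose \(s\) so that the second term dominates, and then \(\Psi(\theta)=\alpha\) for small \(\alpha\). If \(\rho>2\sigma_p^2\kappa_p\), then taking \(w=1\) and using Lemmas \ref{tailZ} and \ref{tailV} gives, for small \(\alpha\),
\[
\Psi(\theta)\ge\sup_H\Pr(Z_H>c_\alpha^2/\rho)\ge\exp\big(-(\kappa_p+o(1))c_\alpha^2/\rho\big)>\alpha.
\]
Hence \(\theta^\ast_{p,\alpha}\sim2\sigma_p^2\kappa_pc_\alpha^{p-2}\), which is \eqref{small}.

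Finally let \(p=2\). Wirtinger's inequality gives \(\sigma_2=1/\pi\). The densities \(1+\eta\cos\pi x\) with \(\eta\downarrow0\) show that \(\kappa_2\le\pi^2/2\). The uniform law on a circle of length \(2\) satisfies the logarithmic Sobolev inequality \(\mathrm{Ent}(f^2)\le(2/\pi^2)\mathrm E(f')^2\) \citep{W1980}. By the theorem of \citet{OV2000}, the squared quadratic Wasserstein distance from any law on the circle to the uniform law is then at most \(2/\pi^2\) times its relative entropy. Apply this to the symmetric extension of a law \(P\) on \([0,1]\). Folding the circle onto \([0,1]\) does not increase distances, so \(\Vert q_P-\iota\Vert_2^2\le(2/\pi^2)\KL(P)\). Thus \(\kappa_2=\pi^2/2\), and \(2\sigma_2^2\kappa_2=1\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Under uniformity, \eqref{decomp} shows that \(\sqrt N(\hat R-\iota)\) converges weakly to a Brownian bridge. So \(\liminf_n\size_n\ge\alpha\) for every finite \(p\).

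For (i), take any \(F_n\in\mathcal C\), and pass to a subsequence along which \(N/m\) converges and \(F_n\) converges on \((0,1]\). By \eqref{decomp} and Lemma \ref{edge}, \(\mathrm E\sqrt N\Vert\D\hat R\Vert_{p,\delta}\le C\delta^{1/p-1/2}\). Lemmas \ref{bulk} and \ref{pack} then give, for every \(t<c_\alpha^p\),
\[
\limsup_n\Pr(S_{m,n,p}>c_\alpha)\le\Pr(\Lambda>t)\le\Pr(V>t).
\]
Let \(t\uparrow c_\alpha^p\).

Part (ii), and part (iii) with \(\theta<\infty\), follow from Propositions \ref{formula} and \ref{threshold}, applied along subsequences on which \(\theta_n\) converges. In part (iii) with \(\theta=\infty\), and in part (iv), we have \(\gamma_n=\sqrt N\,m^{-1/p}\to\infty\). Take \(F_n=E_m\). Then \(S_{m,n,p}\to\infty\) in probability, by \eqref{jump} and \eqref{spike}.
\end{proof}

Lastly, suppose that \(\gamma_n\to\infty\) and that \(\hat R\) is replaced by the linear interpolant of its values on the grid \(\{i/m\}\). Under \(F_n=U_{a/m}\), the vector \((\hat R(i/m))_{0\le i\le k}\) converges in law to \((U_a(\Gamma_i))_{0\le i\le k}\). The limit has a strictly positive second difference with probability at least \(1-1/k!-\Pr(\Gamma_k>a)\). The statistic is at least a positive constant times \(\gamma_n\) times the largest second difference of the vector. Letting \(n\), then \(a\), and then \(k\) tend to infinity shows that the size again tends to one.

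\end{document}
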